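# Overlapping Cells Can Remove Spurious Minima: Sharp Exponents for Global Convergence of FedMes on Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*— FedMes trains a model across edge servers (ESs) without a cloud, using clients in overlapping cells as bridges. It is usually judged by how closely it approaches cloud-based federated learning (FL). We ask whether it can solve nonconvex problems that cloud averaging cannot, and how much informative data this takes. We consider a periodic $m$-dimensional grid of side $2n+1$, with full participation and smooth nonnegative losses that share a zero $w^*$. The regional losses are pointwise nondecreasing from the center outward, and one-point strongly convex in an outer frame of width $\ell$. They are otherwise arbitrary. With exact gradients and a suitable constant learning rate, FedMes converges linearly to $w^*$ from every initial state once $\ell\gtrsim n^{3/4}\log n$ for $m=2$, or $\ell\gtrsim n^{1/2}\log n$ for $m\ge3$. The rate does not depend on the model dimension $d$. For convergence from every initial state, with a constant learning rate whose total per round is at most the inverse smoothness, both exponents are optimal and a ring needs $\ell=\Omega(n)$. The same class contains instances on which any method that sees only values and gradients of the averaged loss needs $e^{\Omega(d)}$ queries.**

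***Index Terms*— Federated learning, edge server, nonconvex optimization, spatial coupling.**

## I. Introduction

In cloud-based FL, one server averages the updates of all clients [2]. FedMes, proposed by Han, Choi, Park and Moon [1], avoids the long trip to that server. Each ES aggregates only its own cell. A client covered by two ESs starts from the mean of their models and broadcasts its update to both. The experiments in [1] treat the accuracy of the cloud as the ideal, and the analysis treats disagreement between ESs as an error.

For nonconvex losses, however, global averaging has a cost. Suppose that most cells hold ambiguous data whose loss has many local minima, while a few cells hold data that identify the solution. The cloud dilutes those few cells, so its objective can keep the bad minima. In FedMes, the informative cells can settle on the solution and then pull their neighbors.

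This raises a question about the coverage geometry. *Can a vanishing fraction of informative cells make FedMes globally convergent, however rugged the loss is elsewhere? How wide must the informative area be?*

### A. Main Contributions

We answer this question when the informative cells form a frame of width $\ell$ around a periodic grid. We assume full participation, smooth nonnegative losses with a common zero, and regional losses that do not decrease outward.

- **Global convergence.** In dimension $m\ge2$, a one-point strongly convex frame of width $O(n^{3/4}\log n)$ for $m=2$, or $O(n^{1/2}\log n)$ for $m\ge3$, suffices. With a suitable learning rate, unmodified FedMes converges linearly from every initial state, up to a floor proportional to the gradient error (Theorem 1).
- **Separation from the cloud.** On some instances in this class, cloud FedAvg started at the origin never improves. Every first-order method for the averaged loss needs exponentially many queries in $d$ (Theorem 2).
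- **Sharpness.** The exponents $3/4$ and $1/2$ cannot be lowered, and a ring needs a constant fraction of informative cells. These lower bounds concern convergence from every initial state, with constant learning rate $\eta$, $E$ local steps and $\eta E$ at most the inverse smoothness (Theorem 3).

The results are asymptotic in the network size. We do not optimize constants or report experiments.

### B. Related Works

The convergence bound in [1] covers three cells with strongly convex losses. Qu et al. [3] treat nonconvex losses with overlapping cells and bound the gradient norm, which does not distinguish good minima from bad ones. Later schemes combine overlap with a cloud [4] or use overlapping clients as relays [5]. Decentralized gradient descent is known to minimize a penalized objective [6], [7], and Lemma 1 is the FedMes version of that fact. Disagreement between workers has also been linked to flatter minima [8].

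The closest work is on spatial coupling in coding theory, where a known boundary drives a coupled system to its best state [9]. Our idea of a seeded boundary comes from there. Yedla et al. [10] prove this effect for vector recursions on a chain by shifting a fixed point, and their proof requires order-preserving maps. Kasai [11] treats multidimensional coupling with a bounded seed for erasure decoding. Gradient steps on a general loss in $\mathbb R^d$ need not preserve any such order. Takeuchi, Tanaka and Kasai [12] study vector systems in any coupling dimension through a continuum approximation with a clamped boundary. They give no finite-size rate, and they find the same performance in every coupling dimension. We analyze the finite recursion without order preservation and obtain a rate and optimal exponents, which depend on the dimension.

Our upper bound is a lattice form of the scaling argument of Derrick [13] and Pohozaev [14], combined with an exponential weight in the style of Agmon [15]. The passage from a Polyak–Łojasiewicz (PL) inequality to a linear rate is standard [16]. The lower bounds draw on hidden-minimum constructions [17], twisted states on rings [18], conformal solitons in the plane [19], and an extension formula for smooth functions [20].

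### C. Organization

Section II gives the model, and Section III writes FedMes as a descent method. Section IV presents the convergence theorem and Section V the lower bounds. Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Background: FedMes

There are $K$ clients with equally large datasets and losses $F_k:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\frac1K\sum_kF_k$. Let $x_i$ be the model of ES $i$.

In each round, a client in the non-overlapped region $U_i$ starts from $x_i$, and a client in the overlap $V_{i,j}$ starts from $(x_i+x_j)/2$. Every client takes $E$ gradient steps with constant learning rate $\eta$. Each ES then sums the models from its cell, with weight $\alpha_u$ for non-overlapped clients and $\alpha_v$ for the others. The final model is the mean of the ES models.

### B. Problem Setup: A Grid With a Frame

The $L=(2n+1)^m$ ESs occupy $\{-n,\dots,n\}^m$ with wrap-around, and cells overlap when they are nearest neighbors, written $i\sim j$. The case $m=1$ is the ring used in [1]. Let $|U_i|=u$ and $|V_{i,j}|=v$, with $\alpha_uu+2m\alpha_vv=1$. Put

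$$\theta=\alpha_vv\in\Big(0,\frac1{2m}\Big],\qquad \tau=\eta E,\qquad a=\frac{\theta}{2\tau}.$$

We label a region by its position $z$. Thus $U_i$ sits at $i$, and $V_{i,j}$ sits at the midpoint of the edge $ij$. Let $F_z$ be the mean loss of the clients in region $z$. Write $e_s$ for the unit vectors, $|z_s|$ for the cyclic distance from $z_s$ to $0$, and $|z|_\infty=\max_s|z_s|$.

For an integer $1\le\ell\le n$, the *frame* consists of the regions with $|z|_\infty\ge n-\ell$. The other regions are *inner*. The frame holds a fraction $O(\ell/n)$ of the clients. In the plane, one may picture a district enclosed by roads with good data.

## III. FedMes as a Descent Method

Give the regions weights $p_z=1-2m\theta$ for $U_i$ and $p_z=2\theta$ for $V_{i,j}$, so that $\sum_zp_z=L$. Let $y_z=(Hx)_z$ be the starting model in region $z$. The adjoint of $H$ for these weights is the aggregation rule

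$$(H^*g)_i=(1-2m\theta)g_i+\theta\sum_{j\sim i}g_{(i+j)/2}.$$

Define $(\delta_sx)_i=x_{i+e_s}-x_i$ and $(\Lambda x)_i=\sum_{j\sim i}(x_i-x_j)$. Write $\|\delta x\|^2=\sum_s\|\delta_sx\|^2=\langle x,\Lambda x\rangle$. Direct substitution gives

$$H^*H=I-\tfrac\theta2\Lambda, \tag{1}$$

so $H$ and $H^*$ have norm at most one. Define the disagreement, the loss and the potential by

$$D=\frac a2\|\delta x\|^2,\qquad P=\sum_zp_zF_z(y_z),\qquad \Phi=D+P.$$

*Lemma 1:* Let $\bar g_z$ be the mean of the gradient estimates used in region $z$ during a round. The round maps $x$ to

$$x^+=x-\tau(a\Lambda x+H^*\bar g). \tag{2}$$

For $E=1$ and exact gradients, this is $x-\tau\nabla\Phi(x)$. Moreover, if $|w|^2/(2\tau)-F_z(w)$ is convex for every $z$, then

$$\Phi(x+h)\le\Phi(x)+\langle\nabla\Phi(x),h\rangle+\frac{\|h\|^2}{2\tau}. \tag{3}$$

*Proof:* We have $x^+=H^*(Hx-\tau\bar g)$, which is (2) by (1). The remainder in (3) is at most $\frac a2\langle h,\Lambda h\rangle+\frac1{2\tau}\langle h,H^*Hh\rangle=\|h\|^2/(2\tau)$. ∎

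## IV. Theoretical Results

*Assumption 1:* Each $F_k$ is nonnegative with $\beta$-Lipschitz gradient, and there is a $w^*$ with $F_k(w^*)=0$ for all $k$.

*Assumption 2:* For some $\mu>0$, every frame region satisfies $\langle\nabla F_z(w),w-w^*\rangle\ge\mu|w-w^*|^2$ for all $w$.

*Assumption 3:* $F_{z'}\le F_z$ pointwise whenever $z'=z\pm e_s$ and $|z'_s|\le|z_s|$.

*Assumption 4:* Each gradient estimate has mean-square error at most $\sigma^2$. It may be biased.

The basic example is a *two-loss instance*. Frame clients have a loss $F_{\rm out}$ and inner clients have a loss $F_{\rm in}\le F_{\rm out}$. This happens when the frame adds a nonnegative term, such as a supervised loss, to a loss shared by everyone. Apart from Assumption 1 and this inequality, $F_{\rm in}$ is unrestricted. The algorithm does not know which cells form the frame.

Let $m\ge2$. Put $\nu=3/2$ if $m=2$, and $\nu=1$ if $m\ge3$. For a sufficiently large $C_0$, depending only on $m$ and $\beta/\mu$, we require

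$$n\ge C_0,\qquad C_0n^{\nu}\le\frac a\beta\le\frac{\ell^2}{C_0\log^2n}. \tag{4}$$

For $n\ge C_0$, a learning rate satisfying (4) exists whenever $\ell\ge C_0n^{\nu/2}\log n$.

The next two lemmas use Assumptions 1–3 and (4), normalized so that $w^*=0$ and $\beta=1$. The symbol $\lesssim$ hides constants that depend only on $m$ and $\beta/\mu$, and not on $C_0$. Write $G=\nabla\Phi(x)$. Let $S=\{i:|i|_\infty\ge n-1\}$ and

$$N=\sum_{i\in S}|x_i|^2+a\sum_{\text{edges }ij\subset S}|x_i-x_j|^2.$$

The first lemma says that the frame acts like a clamped boundary.

*Lemma 2:* For every $x$, we have $N\lesssim\|G\|^2+D/(an)$ and $\|x\|^2\lesssim n^2D/a+n\|G\|^2$.

The second is a lattice Pohozaev inequality.

*Lemma 3:* For every $x$, we have $(m-1)P+(m-2)D\lesssim n\big(\|G\|^2+D/a+N\big)$.

*Proof:* See Appendix A for both lemmas. ∎

*Theorem 1:* Let $m\ge2$, and suppose that Assumptions 1–4 and (4) hold. There are $C,c>0$, depending only on $m$ and $\beta/\mu$, such that

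$$\Phi(x)\le\frac{Cn^\nu}{\beta}\|\nabla\Phi(x)\|^2\quad\text{for all }x. \tag{5}$$

From any initial ES models, the error $\mathcal E(T)=\frac1L\sum_i\mathbb E|x_i(T)-w^*|^2$ after $T$ rounds satisfies

$$\mathcal E(T)\le Cn^3\Big(1-\frac{c\tau\beta}{n^\nu}\Big)^T\mathcal E(0)+\frac{Cn^{\nu+1}\sigma^2}{\beta^2}. \tag{6}$$

*Proof:* See Appendix B. ∎

By convexity, (6) also bounds the squared error of the final model. With $\sigma=0$ and $a=C_0\beta n^\nu$, relative error $\varepsilon$ takes $O(\theta^{-1}n^{2\nu}\log(n/\varepsilon))$ rounds. In the plane, the frame need only hold a fraction $O(L^{-1/8}\log L)$ of the clients.

The intuition is as follows. Shrink the spatial pattern of models toward the center by a factor $s<1$, and fill the rim with $w^*$. In the continuum, $P$ is multiplied by at most $s^m$ and $D$ by $s^{m-2}$. Neither increases when $m\ge2$, whatever the shape of the loss.

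On a lattice this move has an error of order $(n\beta/a)D$. For $m\ge3$, the decrease of $D$ covers the error when $a/\beta\gg n$. For $m=2$, only $P$ decreases, which leads to $a/\beta\gg n^{3/2}$. In both cases, the frame can hold the rim near $w^*$ only if $\ell\gg\sqrt{a/\beta}$.

## V. Lower Bounds

### A. Comparison With Cloud-Based FL

*Theorem 2:* Suppose the frame holds at most $1/26$ of the clients. For every unit vector $w^*\in\mathbb R^d$ there is a two-loss instance satisfying Assumptions 1–3, with $\mu=1$, $\beta$ an absolute constant and $F(0)=1/26$, such that the following hold.

1. Cloud FedAvg started at $0$ with exact gradients always has $F(w)\ge F(0)$. The values of $\eta\le1$ and $E$ may be chosen freely in each round.
2. Let $w^*$ be uniformly random. A randomized algorithm that makes $T$ queries to $(F,\nabla F)$ outputs a point with $F(w)<F(0)$ with probability at most $(T+1)e^{-d/5}$.

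*Proof:* See Appendix C. ∎

Under (4), FedMes solves these instances in a number of rounds independent of $d$. The obstruction comes from averaging the losses, so it does not apply to a cloud that examines clients separately.

### B. Sharpness of the Frame Width

*Theorem 3:* Fix $m\ge1$ and $\varepsilon\in(0,1/4]$, and let $n$ be sufficiently large. Suppose that

$$\ell\le\begin{cases}cn,&m=1,\\ n^{3/4-\varepsilon},&m=2,\\ n^{1/2-\varepsilon},&m\ge3,\end{cases}$$

where $c>0$ is an absolute constant. Choose any aggregation weights and any $\eta,E$ with $\eta E\le1$. Then there is a two-loss instance satisfying Assumptions 1–3, with $\mu=1$, $\beta=3$ and $d\le4m^2$, on which FedMes with exact gradients fails to converge to $w^*$ from a nonempty open set of initial states.

*Proof:* See Appendix D. ∎

Thus the critical width for a guarantee over all instances and initial states is $n^{3/4+o(1)}$ in the plane and $n^{1/2+o(1)}$ in higher dimensions. The bad initial states may give different models to different ESs.

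## VI. Conclusion

Under Assumptions 1–3, a thin informative frame makes FedMes globally convergent on grids of dimension at least two, including on problems whose averaged loss is exponentially hard to minimize. We determined the exponent of the necessary width in every dimension and showed that no thin frame suffices on a ring. It remains open whether a common initial model or a varying learning rate permits thinner frames, and what happens on irregular deployments.

## Appendix A: Proofs of Lemmas 2 and 3

With $w^*=0$ and $\beta=1$, we have $\mu\le1$ and $C_0n\le a\le n^2$. Assumption 1 gives

$$|\nabla F_z(w)|\le|w|,\qquad F_z(w)\le|w|^2/2,\qquad |\nabla F_z|^2\le2F_z,$$

and likewise for each $F_k$. In particular, $\|\nabla P\|^2\le2P$. Walking along the first axis and applying Cauchy–Schwarz gives

$$\|x\|^2\lesssim\frac{n^2D}{a}+n\sum_{i:\,i_1=n}|x_i|^2. \tag{7}$$

### A. Proof of Lemma 2

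Let $\gamma=\sqrt{\mu/(10ma)}$ and $\psi_i=\exp(-\gamma\min\{n-|i|_\infty,\ell\})$. Put $\psi_z=(H\psi)_z$. On inner regions, $\psi_z=e^{-\gamma\ell}\le n^{-3}$ by (4).

For an edge $ij$ with midpoint $z$, write $b_z=x_j-x_i$ and $\psi'_z=\psi_j-\psi_i$. Then $|\psi'_z|\le\gamma\psi_z$, and

$$\psi_jx_j-\psi_ix_i=\psi_zb_z+\psi'_zy_z,\qquad \tfrac12(\psi_ix_i+\psi_jx_j)=\psi_zy_z+\tfrac14\psi'_zb_z. \tag{8}$$

Also,

$$\tfrac12(\psi_i|x_i|^2+\psi_j|x_j|^2)=\psi_z\big(|y_z|^2+\tfrac14|b_z|^2\big)+\tfrac12\psi'_z\langle y_z,b_z\rangle,$$

which lies between $\frac34\psi_z|y_z|^2$ and $\psi_z(\frac54|y_z|^2+\frac12|b_z|^2)$. Set

$$A=a\sum_{\rm edges}\psi_z|b_z|^2,\qquad B=\sum_i\psi_i|x_i|^2,\qquad B'=\sum_zp_z\psi_z|y_z|^2.$$

Summing the two bounds yields

$$\sum_{\rm edges}\psi_z|y_z|^2\le\tfrac{4m}3B,\qquad B\le\tfrac54B'+\frac A{2a}. \tag{9}$$

Now use (8), Assumption 2 in the frame, and $\langle\nabla F_z(w),w\rangle\ge(\mu-2)|w|^2$ elsewhere:

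$$\langle G,\psi x\rangle\ge A+\mu B'-2n^{-3}\|x\|^2-\tfrac54a\gamma\sum_{\rm edges}\psi_z|b_z||y_z|.$$

By Young's inequality and (9), the last term has magnitude at most $A/4+5\mu B/24$. Also, (9) gives $\mu B'\ge4\mu B/5-A/4$. Hence

$$\tfrac12(A+\mu B)\le\|G\|\sqrt B+2n^{-3}\|x\|^2.$$

Since $\psi\ge e^{-1}$ on $S$, it follows that $N\lesssim A+B\lesssim\|G\|^2+n^{-3}\|x\|^2$. By (7), $\|x\|^2\lesssim n^2D/a+nN$. Substituting and absorbing the term $n^{-2}N$ proves both claims. ∎

### B. Proof of Lemma 3

Let $X_s(i)=i_s\in\{-n,\dots,n\}$. Then $\delta_sX_s=1$, except that it equals $-2n$ where $i_s=n$. For functions on ESs or regions, write $\partial_sf(z)=\frac12(f(z+e_s)-f(z-e_s))$. We test $G$ against

$$h=\sum_sX_s\,\partial_sx.$$

Since $\|h\|\lesssim n\sqrt{D/a}$,

$$|\langle G,h\rangle|\lesssim n(\|G\|^2+D/a). \tag{10}$$

*1) The Disagreement Term:* We have $\langle\Lambda x,h\rangle=\sum_{q,s}\langle\delta_qx,\delta_q(X_s\partial_sx)\rangle$. Fix $q$ and put $b=\delta_qx$.

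For $s\ne q$, the operator $\delta_q$ commutes with $X_s\partial_s$. Summation by parts turns the summand into

$$-\tfrac12\sum_i(\delta_sX_s)_i\langle b_i,b_{i+e_s}\rangle=-\tfrac12\|b\|^2+\tfrac14\|\delta_sb\|^2+O(nN/a).$$

For $s=q$, the summand is

$$\tfrac12\sum_iX_s(i)\big(|b_{i-e_s}|^2-|b_i|^2\big)=\tfrac12\sum_i(\delta_sX_s)_i|b_i|^2=\tfrac12\|b\|^2+O(nN/a).$$

Furthermore, $\sum_{q,s}\|\delta_s\delta_qx\|^2=\|\Lambda x\|^2$ and $a^2\|\Lambda x\|^2=\|G-\nabla P\|^2\le2\|G\|^2+4P$. Therefore

$$\langle\nabla D,h\rangle\le(2-m)D+\frac{\|G\|^2+P}{a}+CnN. \tag{11}$$

*2) The Loss Term:* Extend $X_s$ to regions by $X_s(z)=(HX_s)_z$. It equals $z_s$, except on the wrap-around edges in direction $s$, where it vanishes. The second identity in (8), with $X_s$ as the weight, gives

$$(Hh)_z=\sum_sX_s(z)\partial_sy_z+h'_z.$$

Here $h'_z=0$ on the regions $U_i$. On the edge from $i$ to $j=i+e_q$,

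$$h'_z=\tfrac14(\delta_qX_q)_i(\partial_qx_j-\partial_qx_i).$$

Consider the contribution of $h'$ to $\langle\nabla P,h\rangle=\sum_zp_z\langle\nabla F_z(y_z),(Hh)_z\rangle$. Ordinary edges contribute at most $C\sqrt{PD/a}\le P/2+C'D/a$. Wrap-around edges contribute $O(nN)$, because $|\nabla F_z(y_z)|\le|y_z|$.

For the main part, put $f_z=F_z(y_z)$. If $X_s(z)\ne0$, let $e=\operatorname{sign}(X_s(z))e_s$. Assumption 3 gives $F_{z-e}\le F_z\le F_{z+e}$. Together with smoothness, this implies

$$\langle\nabla F_z(y_z),y_{z+e}-y_{z-e}\rangle\le f_{z+e}-f_{z-e}+\tfrac12|y_{z+e}-y_z|^2+\tfrac12|y_z-y_{z-e}|^2.$$

Multiply by $p_z|X_s(z)|/2$ and sum over $z$ and $s$. The squared terms total at most $nD/a$, since $H$ is a contraction that commutes with shifts. The remaining terms give

$$\sum_{s,z}p_zX_s(z)\partial_sf_z=-\sum_{s,z}p_zf_z\,\partial_sX_s(z)\le-mP+CnN.$$

For the last step, $\partial_sX_s(z)=1$ unless $|z_s|\ge n-\frac12$. In that case it is $O(n)$, and we use $f_z\le|y_z|^2/2$. Thus

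$$\langle\nabla P,h\rangle\le-(m-\tfrac12)P+Cn(D/a+N). \tag{12}$$

Adding (11) and (12), and using (10) and $a\ge2$, proves the lemma. ∎

## Appendix B: Proof of Theorem 1

Translate $w^*$ to $0$, divide the losses by $\beta$, and multiply $\eta$ by $\beta$. Lemmas 2 and 3 give

$$(m-1)P+(m-2)D\lesssim n\|G\|^2+nD/a. \tag{13}$$

If $m\ge3$, the last term is absorbed because $n/a\le1/C_0$. Hence $\Phi\lesssim n\|G\|^2$.

If $m=2$, Lemma 2 gives

$$2D=\langle G-\nabla P,x\rangle\lesssim(\|G\|+\sqrt P)\big(n\sqrt{D/a}+\sqrt n\|G\|\big).$$

Since $1\le n^2/a\le n$, Young's inequality yields $D\lesssim(n^2/a)P+n\|G\|^2$. Substituting into (13), we obtain

$$P\lesssim n\|G\|^2+(n^3/a^2)P.$$

As $n^3/a^2\le C_0^{-2}$, it follows that $P\lesssim n\|G\|^2$, and then $D\lesssim n^{3/2}\|G\|^2$. This proves (5). In both cases,

$$P\lesssim n\|G\|^2. \tag{14}$$

Next, write (2) as $x^+=x-\tau(G+r)$. Consider a client $k$ starting at $y$. Let $\bar\xi$ be the mean norm of its $E$ gradient errors, and let $\omega$ be its largest distance from $y$ during the round. Then

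$$\omega\le\tau(|\nabla F_k(y)|+\omega+\bar\xi).$$

Since $\tau\le1/2$, its mean gradient estimate differs from $\nabla F_k(y)$ by at most $\omega+\bar\xi\le2\tau|\nabla F_k(y)|+2\bar\xi$. Jensen's inequality and $\|H^*\|\le1$ now give

$$\mathbb E\|r\|^2\le16\tau^2\,\mathbb EP+8L\sigma^2\le\tfrac12\mathbb E\|G\|^2+8L\sigma^2.$$

The second step uses (14) and $\tau\le1/(C_0n)$. By (3), $\Phi(x^+)\le\Phi(x)-\frac\tau2\|G\|^2+\frac\tau2\|r\|^2$. Hence (5) gives

$$\mathbb E\Phi(x^+)\le(1-c\tau n^{-\nu})\,\mathbb E\Phi(x)+4\tau L\sigma^2. \tag{15}$$

It remains to compare $\Phi$ with $\|x\|^2$. Smoothness and $a\le n^2$ give $\Phi\lesssim n^2\|x\|^2$. In the frame, integrating Assumption 2 along rays gives $F_z(w)\ge\mu|w|^2/2$. Since $x=H^*y+\frac\theta2\Lambda x$, we obtain $\sum_{i_1=n}|x_i|^2\lesssim P+D/a$. So (7) gives $\|x\|^2\lesssim n\Phi$. Iterating (15) and undoing the normalization proves (6). ∎

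## Appendix C: Proof of Theorem 2

Let $\varphi\le1/26$ be the fraction of frame clients, and put $r=|w-w^*|$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ for $r\le1/2$ and to $1$ for $r\ge3/4$. Define

$$F_{\rm out}=\frac{r^2}2,\qquad B=\frac{1+|w|^2}{26},$$

$$F=(1-\chi(r))F_{\rm out}+\chi(r)B,\qquad F_{\rm in}=\frac{F-\varphi F_{\rm out}}{1-\varphi}.$$

Then $F$ is the averaged loss. We have $B\ge F_{\rm out}/26$ everywhere. For $r\ge1/2$, we have $1+|w|^2\le1+(1+r)^2\le13r^2$, so $B\le F_{\rm out}$. Hence $0\le F_{\rm in}\le F_{\rm out}$. The cutoff varies only where $1/2\le r\le3/4$, so all Hessians have operator norm bounded by an absolute constant. For $r>3/4$, we have $F=B\ge F(0)$.

*1) FedAvg:* On the ray $\{sw^*:s\le0\}$, the gradient of $F_{\rm in}$ is $\rho(s-s_0)w^*$, where

$$\rho=\frac{1/13-\varphi}{1-\varphi}\in(0,1),\qquad s_0=-\frac{\varphi}{(1-\varphi)\rho}.$$

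Inner clients that start on the ray therefore stay on it. Put $A(t)=1-(1-\eta t)^E$. A round maps $s\le0$ to

$$\big(1-\varphi A(1)-(1-\varphi)A(\rho)\big)s+\varphi\big(A(1)-A(\rho)/\rho\big).$$

This is nonpositive, because $A:[0,1]\to[0,1]$ is concave with $A(0)=0$. The global model thus remains on the ray, where $F\ge F(0)$.

*2) Queries:* For fixed $w$, the event $r\le3/4$ requires $w\ne0$ and $\langle w^*,w/|w|\rangle\ge\sqrt7/4$. For a unit vector $e$ and $0\le t<1$, the spherical cap $\{\langle w^*,e\rangle\ge t\}$ has probability at most $e^{-dt^2/2}$ [21, Lemma 2.2]. So the event has probability at most $e^{-d/5}$.

Fix the algorithm's random bits and run it on $B$, which does not depend on $w^*$. With probability at least $1-(T+1)e^{-d/5}$, all its queries and its output have $r>3/4$. On that event its run on $F$ is identical, and it fails. ∎

## Appendix D: Proof of Theorem 3

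Throughout, $w^*=0$ and $F_{\rm out}(w)=|w|^2/2$. Put $\lambda=(1-(1-\eta)^E)/\tau\in[\frac12,1]$. Local training on $|w-w_0|^2/2$ maps $y$ to $y-\tau\lambda(y-w_0)$.

For a set $Z$ of regions containing the frame, let

$$\mathcal L_Z=a\Lambda+\lambda H^*\mathbf 1_ZH.$$

This matrix is positive definite, and $\mathcal L_Z\preceq I/\tau$ by (1). Its off-diagonal entries are nonpositive because $a\ge\theta/2$. Thus $I-\tau\mathcal L_Z$ is an entrywise nonnegative strict contraction, and the Neumann series shows that $\mathcal L_Z^{-1}$ is entrywise nonnegative. If FedMes is affine near a fixed point, with linear part $I-\tau\mathcal L_Z$, then that point attracts a neighborhood.

We distinguish three cases, using a large constant $C_1=C_1(m)$.

### A. Strong Coupling: $a\ge C_1\ell^2$

Take $d=1$ and

$$F_{\rm in}(w)=\frac{w^2}2-\int_0^w\min\{1,(4t-2)_+\}\,dt.$$

This function is $3$-smooth, lies between $0$ and $F_{\rm out}$, and equals $(w-1)^2/2+1/8$ for $w\ge3/4$. If all $x_i>3/4$, the round is therefore affine, with $Z$ the set of all regions. The fixed point of this affine map is $x=1-\xi$, where

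$$(I+a'\Lambda)\xi=H^*\mathbf 1_{\rm frame},\qquad a'=a/\lambda-\theta/2\ge a/2.$$

The right side lies between $0$ and $\sum_s\mathbf 1\{|i_s|\ge n-\ell\}$. Each summand depends on one coordinate and covers $2\ell+2$ of its values. On a cycle, the entries of $(I+a'\Lambda)^{-1}$ are at most

$$\frac1{2n+1}\sum_{|k|\le n}\Big(1+4a'\sin^2\frac{\pi k}{2n+1}\Big)^{-1}\lesssim\frac1n+\frac1{\sqrt a}.$$

Hence $0\le\xi_i\lesssim\ell/n+\ell/\sqrt a$. This is below $1/4$ when $C_1$ is large and $\ell/n$ is small. So FedMes has an attracting fixed point with all $x_i>3/4$.

### B. Weak Coupling on a Ring: $m=1$ and $a<C_1\ell^2$

Take $d=2$, $o=(1,0)$, and $F_{\rm in}(w)=\frac12(\frac14-|w-o|^2)_+^2$. This loss is $1$-smooth and at most $F_{\rm out}$.

Local training acts radially about $o$, by a nondecreasing map $r\mapsto R(r)\ge r$ that fixes $0$ and every $r\ge1/2$. It equals one gradient step of size $\tau$ on

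$$\tilde F_{\rm in}(w)=\frac1\tau\int_{|w-o|}^\infty(R(r)-r)\,dr.$$

Each local step retains at least a fraction $1-\eta$ of the gradient norm, so $\tilde F_{\rm in}\ge\lambda F_{\rm in}$. Since $R$ is nonnegative and nondecreasing, $|w-o|^2/2-\tau\tilde F_{\rm in}$ is convex.

Let $\tilde\Phi$ be the potential built from $\tilde F_{\rm in}$ and $\lambda F_{\rm out}$. By Lemma 1, FedMes is gradient descent on $\tilde\Phi$. By (3), $\tilde\Phi\le\tilde\Phi(x)$ on the whole segment from $x$ to $x^+$.

Consider the open set $\mathcal O=\{\tilde\Phi<20a/n\}$, on which $\|\delta x\|^2<40/n$. Suppose that the closed polygon $x_{-n},\dots,x_n$ of a state in $\mathcal O$ meets $o$. By Cauchy–Schwarz, $\Omega(n)$ consecutive vertices lie within $1/4$ of $o$. Both modified losses are bounded below there by an absolute positive constant, so $\tilde\Phi\ge c'n$. For small $c$, this contradicts $20a/n\le20C_1c^2n$.

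The winding number about $o$ is therefore constant along every trajectory that starts in $\mathcal O$. Let the middle $n+1$ ESs trace the unit circle about $o$ in $n$ equal steps, starting and ending at $0$. Set all other models to $0$. This state has $\tilde\Phi\le2\pi^2a/n<20a/n$ and winding number one. States near $x=0$ have winding number zero, so no trajectory from a small neighborhood of this state converges to $0$.

### C. Weak Coupling on a Grid: $m\ge2$ and $a<C_1\ell^2$

We prescribe a spatial pattern of models and then construct a loss that holds it in place. Here $\Delta$ is the continuum Laplacian, and constants may depend on $m$ and $\varepsilon$. We use the following extension formula from [20], with an added lower bound.

*Lemma 4:* Suppose a family of triples $(w,f,g)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ contains $(0,0,0)$. Suppose each triple has $f\ge|g|^2/2$, and each pair satisfies

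$$\big|f'-f-\tfrac12\langle g+g',w'-w\rangle\big|+\tfrac14|g-g'|^2\le\tfrac14|w-w'|^2. \tag{16}$$

Then some $1$-smooth $F_{\rm in}$ with $0\le F_{\rm in}\le F_{\rm out}$ has value $f$ and gradient $g$ at each $w$.

*Proof:* Associate with each triple the paraboloids $q^\pm(y)=f+\langle g,y-w\rangle\pm|y-w|^2/2$. Completing the square shows that (16) puts every $q^-$ below every $q^+$. Let $\Psi$ be the convex envelope of $\inf q^++|y|^2/2$, and set $F_{\rm in}=\Psi-|y|^2/2$.

Each $q^-+|y|^2/2$ is affine, so $q^-\le F_{\rm in}\le q^+$. This gives the interpolation and the upper bound. Since every $q^+\ge0$ and $|y|^2/2$ is convex, $F_{\rm in}\ge0$.

Infima and convex envelopes preserve an upper bound on second differences. Thus $0\le\Psi(y+t)+\Psi(y-t)-2\Psi(y)\le2|t|^2$. Both $|y|^2/2\pm F_{\rm in}$ are therefore convex, so $F_{\rm in}$ is $1$-smooth. ∎

*Lemma 5:* For every integer $k\ge1$ there is a smooth, injective, nowhere zero map $Y:\mathbb R^m\to\mathbb R^d$, with $d\le4m^2$, such that:

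1. $Y$ and its derivatives are $O(|\zeta|^{-k})$ at infinity.
2. The set $\Omega=\operatorname{supp}\Delta Y$ is compact, and $Y$ is an immersion near $\Omega$.
3. If $m=2$, then $\Delta Y$ is orthogonal to the first derivatives of $Y$.

*Proof:* For $m=2$, choose a smooth $\phi$ equal to $0$ on $(-\infty,-1]$, equal to $\pi$ on $[0,\infty)$, and strictly between these values elsewhere. Choose $q$ with $q'=\cos\phi$, and define

$$W(e^{s+\mathrm i\vartheta})=\Big(e^{q(s)+\mathrm i\vartheta},\ \int_s^\infty e^{q}\sin\phi\Big)\in\mathbb C\times\mathbb R.$$

The $s$- and $\vartheta$-derivatives are orthogonal and have equal length $e^q$, so $W$ is a conformal immersion. It extends affinely across $0$ and equals $(\mathrm{const}/\bar\zeta,0)$ for $|\zeta|\ge1$. It never vanishes. It is injective because the height determines $s$ in $(-1,0)$, and $e^q$ determines $s$ on each flat part.

Take $Y(\zeta)=(W(\zeta^k),W(\zeta^{k+1}))$. It is injective, conformal, an immersion away from $0$, and harmonic near $0$ and infinity. Differentiating the conformality relations gives property 3.

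For $m\ge3$, let $Y_0$ have the components

$$(\zeta_s+\mathrm i\zeta_t)^j|\zeta|^{2-m-2j},\qquad s\ne t,\quad j\in\{k,k+1\}.$$

These are Kelvin transforms of harmonic polynomials, so they are harmonic away from $0$. If $\zeta_s\ne0$, the ratios of the two components for each pair $(s,t)$ recover $\zeta/|\zeta|^2$. Hence $Y_0$ is a nowhere zero injective immersion on $\mathbb R^m\setminus\{0\}$.

Let $\chi$ be smooth, equal to $1$ for $|\zeta|\le1$ and to $0$ for $|\zeta|\ge2$. Take

$$Y(\zeta)=\big((1-\chi(4\zeta))Y_0(\zeta),\ \chi(\zeta),\ \chi(\zeta)\zeta\big).$$

The last two blocks identify points with $|\zeta|\le1$, and the first block identifies the rest. ∎

*1) The Fixed Point:* Fix $k\ge16/\varepsilon$ and the corresponding $Y$. Put

$$h=n^{-1+\varepsilon/4},\qquad b=ah^2,\qquad g_z=b\,\Delta Y(hz).$$

For large $n$, $g$ vanishes on the frame, and $Y(hi)=O(n^{-4})$ at all ESs adjacent to frame regions. Let $\mathcal L=\mathcal L_{\rm frame}$, and define $x$ by

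$$\mathcal Lx+H^*g=0. \tag{17}$$

Compare $x$ with $x^0_i=Y(hi)$. Taylor expansion gives

$$(\Lambda x^0)_i=-h^2\Delta Y(hi)+O(h^4),\qquad (H^*g)_i=b\,\Delta Y(hi)+O(bh^2).$$

The first estimate also holds at the wrap-around, where all the values involved are $O(n^{-4})$. With $\pi=H^*\mathbf 1_{\rm frame}$, we obtain

$$|(\mathcal L(x-x^0))_i|\lesssim ah^4+n^{-4}\pi_i.$$

Now $\mathcal L\mathbf 1=\lambda\pi$. Also, $B_i=(n^2-i_1^2)/a+6n$ satisfies $\mathcal LB\ge2$. Indeed, $a\Lambda B=2$ where $|i_1|<n$, and the frame term is nonnegative. Where $|i_1|=n$, we have $a\Lambda B=1-2n$, and the frame term is at least $3n$.

Since $\mathcal L^{-1}$ is entrywise nonnegative, comparison in each model coordinate gives

$$\max_i|x_i-x_i^0|\lesssim h^4(n^2+an)=o(n^{-3/2}),$$

where we used $a\lesssim n^{3/2-2\varepsilon}$. As $h^2=o(n^{-3/2})$, every inner region has

$$y_z=Y(hz)+o(n^{-3/2}). \tag{18}$$

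*2) The Loss:* For every inner region $z$ and every $w$ with $|w-y_z|\le n^{-3/2}$, prescribe the gradient $g_z$ and the value

$$f=|g_z|^2+n^{-3/2}|g_z|+\langle g_z,w-y_z\rangle\ \ge|g_z|^2.$$

Add the triple $(0,0,0)$, and label it by $z=\infty$, with $Y(\infty)=0$.

We verify (16). Its left side is zero for two triples with the same label, and for two triples whose labels both have $hz\notin\Omega$. Otherwise we may assume $hz\in\Omega$ and $z'\ne z$. Put $\varrho=\min\{1,h|z-z'|\}\ge h/2$.

Lemma 5 and compactness give $|Y(hz)-Y(hz')|\gtrsim\varrho$. By (18), $|w-w'|\gtrsim\varrho$. Smoothness of $Y$ gives

$$|g-g'|\lesssim b\varrho,\qquad |f-f'|\lesssim b^2\varrho+bn^{-3/2},$$

$$|\langle g+g',w'-w\rangle|\lesssim bn^{-3/2}+\begin{cases}b\varrho^2,&m=2,\\ b\varrho,&m\ge3.\end{cases}$$

The case $m=2$ uses property 3 of Lemma 5. Since $a\lesssim n^{\nu-2\varepsilon}$,

$$b\to0,\qquad \frac{b^2}{h}=a^2h^3\to0,\qquad \frac{bn^{-3/2}}{h^2}=an^{-3/2}\to0.$$

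For $m\ge3$, also $b/h=ah\to0$. The left side of (16) is therefore $o(\varrho^2)$ uniformly, and Lemma 4 supplies $F_{\rm in}$.

*3) Stability:* The loss $F_{\rm in}$ is affine, with gradient $g_z$, on the ball of radius $n^{-3/2}$ about each inner $y_z$. During a round, a client starting sufficiently near $y_z$ moves by $\tau|g_z|=O(h^2)=o(n^{-3/2})$, so it stays in this ball.

Near $x$, FedMes is thus the affine map $\tilde x\mapsto\tilde x-\tau(\mathcal L\tilde x+H^*g)$. By (17), $x$ is an attracting fixed point. Its central model is $Y(0)+o(1)\ne w^*$, which completes the proof. ∎
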